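\documentclass[3p,authoryear,fleqn]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bN}{\mathbf{N}}
\newcommand{\bO}{\mathbf{O}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bd}{\mathbf{d}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{0}}\newcommand{\om}{\boldsymbol{\omega}}
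\newcommand{\Wx}{\mathbf{W}_{\mathbf{x}}}
\newcommand{\Wu}{\mathbf{W}_{\mathbf{u}}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Error Boundedness for Output Feedback\\
with State and Disturbance Estimation under Bounded Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An extended state observer allows a controller to be designed from a crude linear model. A theorem of Hu, Camacho and Xie states that the estimation and tracking errors of such a multivariable design are bounded if the model mismatches grow at most linearly, the state mismatch has bounded partial derivatives, the control and the exogenous signals are bounded, and a Lyapunov matrix inequality holds. This note gives a short proof under the same conditions. The bound on the control is used first, which reduces the loop to three linear relations that hold up to bounded terms. The argument also closes two gaps in the original proof. For closed-loop trajectories it needs no uniform margin in the matrix inequality. Moreover, if that inequality holds with the Jacobians taken at zero control and zero external disturbance, the argument bypasses the original error equation, which is in general incorrect when the mismatch depends on the control. Two examples mark the limits of the result.
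\end{abstract}

\begin{keyword}
Output feedback, extended state observer, input-dependent disturbance, ultimate boundedness, output injection
\end{keyword}

\end{frontmatter}

\section{Introduction}

Accurate plant models are expensive. A common alternative is to keep a simple model, regard whatever it misses as a disturbance, and cancel an online estimate of that disturbance. The design is then easy, but the analysis is not. The disturbance depends on the state and the control, so neither it nor its derivative is known in advance to be bounded.

The usual estimator appends the disturbance to the state. This construction appears in \citet{johnson1975}, and as the extended state observer (ESO) in \citet{han1995}. ESO-based control was carried beyond integrator chains and matched disturbances by \citet{li2012}.

Dependence of the disturbance on the control has been studied with high-gain observers. \citet{freidovich2008} proved performance recovery for partially feedback linearizable systems with stable zero dynamics. \citet{chen2020} characterized the tolerable error in the control gain of an integrator chain. These results do not assume a bounded control signal, but they require a normal form.

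\citet{hu2018} treat multi-input multi-output systems without a normal form, and do assume a bounded control. Their main result, Theorem~2, derives boundedness of the estimation and tracking errors from a matrix inequality. Their proof, the only one known to us, expands the total derivative of the disturbance to obtain an error equation (their Appendix~A). It then carries every term through a chain of five inequalities (their Appendix~B). There are two gaps. The expansion substitutes the control for its derivative. The final step needs the matrix inequality to hold with a margin that is uniform in time, which is not among the stated conditions.

The proof below rests on using the bound on the control at the start. Up to bounded terms, the plant then runs in open loop, the disturbance does not depend on the control, and the control law is one algebraic relation. The two appendices are replaced by a linear combination of three relations and a bound on one remainder, and the control is never differentiated. The margin is obtained from the block structure of the remainder.

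The design, the matrices and the quadratic Lyapunov function are those of \citet{hu2018}, and the other tools are also known. Lemma~\ref{lem} is a variant of the standard perturbation estimate \citep{patel1980,khalil2002}. Its first line is the device used by \citet{fujii1993} to prove Buzano's inequality; see also \citet[Proposition~3.1]{bottazzi2022}. Adding a multiple of a bounded output to a state equation is the output injection of detectability theory \citep{sontag1997}. Redefinitions of the disturbance estimation error that avoid an unwanted derivative occur in \citet{freidovich2008} and in \citet[proof of Theorem~2]{chen2020}. The contribution of this note is to combine these tools for the theorem at hand. No result of these papers is assumed.

\textit{Notation.} Vectors are stacked as $(\mathbf{p},\bq)$, and $\|\cdot\|$ is the Euclidean or the induced norm. Identity and zero matrices are $\bI$ and $\bO$, and $\succ$, $\preceq$ compare symmetric matrices. For signals, $\mathbf{p}\approx\bq$ means that $\|\mathbf{p}-\bq\|$ is bounded by a constant that depends only on the system and design matrices and on the bounds in conditions 1)--3) of Theorem~\ref{thm}. Such relations can be added, and multiplied by bounded matrices. States are locally absolutely continuous, and relations involving derivatives hold almost everywhere.

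\section{Problem formulation}

For $t\ge t_0$, the plant is written as a linear model with mismatches:
\begin{equation}\label{plant}
\begin{aligned}
\dot\bx&=\bA\bx+\bB\bu+\Gamma\bw(t,\bx,\bu,\bw_0),\\
\by&=\bC\bx+\bD\bu+\Pi\bv(t,\bx,\bu,\bv_0).
\end{aligned}
\end{equation}
Here $\bx\in\mathbb{R}^n$ is the state, $\bu\in\mathbb{R}^m$ is the applied control (written $\hat\bu$ by Hu et al.), $\by\in\mathbb{R}^l$ is the measurement, $\bw_0$ is an external disturbance and $\bv_0$ is noise. The matrices are constant. The mismatches $\bw\in\mathbb{R}^k$, $k\ge1$, and $\bv\in\mathbb{R}^p$ are unknown functions, and $\bw$ is differentiable. The state should follow a reference $\bx_r$, and the tracking error is $\be:=\bx_r-\bx$.

\section{Feedback control design}

We recall the controller and the estimator to which the theorem applies.

\subsection{The feedback controller}

Given estimates $\hat\bx$ and $\hat\bw$, and target error dynamics $\dot\be=\bK\be$ with $\bK$ Hurwitz, the control is
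\begin{equation}\label{control}
\bu=\bB^\dagger\big(\dot\bx_r-\Gamma\hat\bw-\bA\hat\bx-\bK(\bx_r-\hat\bx)\big),
\end{equation}
where $\bB^\dagger$ is the pseudoinverse of $\bB$. Put $\tilde\bB:=\bI-\bB\bB^\dagger$.

\subsection{The state and disturbance estimator}

The vector $\hat{\bar\bx}:=(\hat\bx,\hat\bw)$ is generated by the ESO
\begin{equation}\label{eso}
\dot{\hat{\bar\bx}}=\bar\bA\hat{\bar\bx}+\bar\bB\bu+\bL\big(\by-\bar\bC\hat{\bar\bx}-\bD\bu\big).
\end{equation}
With blocks of sizes $n$ and $k$, we use the matrices
\[
\bar\bA:=\begin{bmatrix}\bA&\Gamma\\ \bO&\bO\end{bmatrix},\quad
\bar\bB:=\begin{bmatrix}\bB\\ \bO\end{bmatrix},\quad
\bE:=\begin{bmatrix}\bO\\ \bI\end{bmatrix},\quad
\bar\bC:=[\,\bC\;\;\bO\,],\quad
\tilde\bA:=\bar\bA-\bL\bar\bC.
\]
A \emph{closed-loop trajectory} is a solution of \eqref{plant}--\eqref{eso}. Its estimation and tracking errors form the vector $\bar\be:=(\bx-\hat\bx,\,\bw-\hat\bw,\,\be)$.

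\section{Closed-loop stability}

Write $\Wx:=\partial\bw/\partial\bx$, $\Wu:=\partial\bw/\partial\bu$ and $\bF:=\bB^\dagger[\,\bA-\bK\;\;\;\Gamma\;\;\;\bA-\bK\,]$. With blocks of sizes $n+k$ and $n$, define
\[
\bH:=\begin{bmatrix}\tilde\bA&\bO\\ \bO&\bA\end{bmatrix}-\begin{bmatrix}\bO\\ \bB\end{bmatrix}\bF,\qquad
\Delta_t:=\begin{bmatrix}\bE\\ \bO\end{bmatrix}\big(\Wu\bF-[\,\bO\;\;\Wx\bA\,]\big).
\]
The error equation of \citet[(16)--(18)]{hu2018} is
\begin{equation}\label{erroreq}
\dot{\bar\be}=(\bH+\Delta_t)\bar\be+\br+\bd,
\end{equation}
where all derivatives of $\bw$ are taken at $(t,\bx,\bu,\bw_0)$ and we have split their forcing term into
\[
\br:=\begin{bmatrix}\bE(\Wx-\Wu\bB^\dagger)\Gamma\bw-\bL\Pi\bv\\ -\tilde\bB\Gamma\bw\end{bmatrix}
\]
and
\[
\bd:=\begin{bmatrix}\bE\big(\Wx(\bA\bx_r+\bB\bu)+\Wu\bB^\dagger(\dot\bx_r-\bA\bx_r)+\frac{\partial\bw}{\partial t}+\frac{\partial\bw}{\partial\bw_0}\dot\bw_0\big)\\ \tilde\bB(\dot\bx_r-\bA\bx_r)\end{bmatrix}.
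\]

In their derivation the term $\Wu\dot\bu$ of $\dot\bw$ becomes $\Wu\bu$. A closed-loop trajectory with smooth control therefore satisfies \eqref{erroreq} only if $\Wu(\dot\bu-\bu)\equiv\bo$. For this reason the theorem is stated with two cases. Case (i) is Theorem~2 of \citet{hu2018}, and case (ii) does not rely on \eqref{erroreq}. Both follow from one estimate.

\begin{lem}\label{lem}
\textup{(Boundedness without a margin)} Let $\bN\succ\bO$, $a>0$ and $b,c\ge0$. Suppose that $\bz=(\bz_1,\bz_2)$ satisfies $\dot\bz=\bS_t\bz+\bq$, where $\bq=(\bq_1,\bq_2)$ is partitioned in the same way and
\[
\bS_t^\top\bN+\bN\bS_t\preceq-2(a+b)\|\bN\|\bI,\qquad
\|\bq_1\|\le a\|\bz_2\|+c,\qquad \|\bq_2\|\le b\|\bz_2\|+c.
\]
Then $V:=\bz^\top\bN\bz$ satisfies $V(t)\le e^{-a(t-t_0)/4}\,V(t_0)+64\|\bN\|c^2/a^2$.
\end{lem}

\begin{proof}
Scale $\bN$ so that $\|\bN\|=1$. Then $\|2\bN-\bI\|\le1$, and so $2\bz^\top\bN\bq\le\bz^\top\bq+\|\bz\|\|\bq\|$. Since $\|\bz_1\|\|\bz_2\|\le\frac12\|\bz\|^2$, we have
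\[
\bz^\top\bq\le\big(\tfrac a2+b\big)\|\bz\|^2+2c\|\bz\|,\qquad \|\bq\|\le(a+b)\|\bz\|+2c.
\]
Hence
\[
\dot V\le-2(a+b)\|\bz\|^2+2\bz^\top\bN\bq\le-\tfrac a2\|\bz\|^2+4c\|\bz\|\le-\tfrac a4V+16c^2/a,
\]
and integration gives the claim.
\end{proof}

\begin{thm}\label{thm}
\textup{(Closed-loop stability)} Consider a closed-loop trajectory, and assume the following.

\noindent 1) For all arguments, and with non-negative constants,
\[
\|\bw\|\le l_{\bw}+l_{\bw}^{\bx}\|\bx\|+l_{\bw}^{\bu}\|\bu\|+l_{\bw}^{\bw_0}\|\bw_0\|,\qquad
\|\bv\|\le l_{\bv}+l_{\bv}^{\bx}\|\bx\|+l_{\bv}^{\bu}\|\bu\|+l_{\bv}^{\bv_0}\|\bv_0\|,
\]
and the partial derivatives of $\bw$ in $t$, $\bx$, $\bu$, $\bw_0$ have norms at most $l_{\partial\bw}$, $l_{\partial\bw}^{\bx}$, $l_{\partial\bw}^{\bu}$, $l_{\partial\bw}^{\bw_0}$, respectively.

\noindent 2) The signals $\bx_r$ and $\dot\bx_r$ are bounded.

\noindent 3) The signals $\bw_0$, $\dot\bw_0$, $\bv_0$ and $\bu$ are bounded.

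\noindent 4) The matrices $\tilde\bA$ and $\bA+\bB\bB^\dagger(\bK-\bA)$ are Hurwitz, and there are $\bM,\bN\succ\bO$ with $\bH^\top\bN+\bN\bH=-2\bM$ and
\begin{equation}\label{lmi}
2\bM-\Delta_t^\top\bN-\bN\Delta_t-2\beta_1\|\bN\|\bI\succ\bO\qquad\text{for each }t\ge t_0.
\end{equation}
Here $\beta_1:=a+b$, where
\[
a:=l_{\bv}^{\bx}\|\bL\Pi\|+l_{\bw}^{\bx}\big(l_{\partial\bw}^{\bx}\|\Gamma\|+l_{\partial\bw}^{\bu}\|\bB^\dagger\Gamma\|\big),\qquad
b:=l_{\bw}^{\bx}\|\tilde\bB\Gamma\|.
\]

\noindent Then $\bar\be$ is bounded in each of the following cases:
\begin{itemize}
\item[(i)] the trajectory is described by \eqref{erroreq}, and $\Wx$, $\Wu$ in \eqref{lmi} are evaluated along it;
\item[(ii)] $\Wx$, $\Wu$ in \eqref{lmi} are evaluated at $(t,\bx(t),\bo,\bo)$, whether or not \eqref{erroreq} holds.
\end{itemize}
\end{thm}

\begin{proof}
Assume $a>0$ in the first two steps.

\emph{Step 1: the remainder.} Since $\bx\approx-\be$, conditions 1)--3) bound $\|\bw\|$ and $\|\bv\|$ by $l_{\bw}^{\bx}\|\be\|$ and $l_{\bv}^{\bx}\|\be\|$ plus constants. The two blocks of $\br$ are therefore bounded by $a\|\be\|$ and $b\|\be\|$ plus constants, wherever $\Wx$ and $\Wu$ are evaluated. Inequality \eqref{lmi} gives the matrix hypothesis of Lemma~\ref{lem} for $\bS_t=\bH+\Delta_t$. Thus it suffices to find $\bz=(\bz_1,\be)\approx\bar\be$ with
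\begin{equation}\label{goal}
\dot\bz\approx(\bH+\Delta_t)\bz+\br.
\end{equation}
In case (i) take $\bz=\bar\be$, since $\bd\approx\bo$.

\emph{Step 2: the loop.} Let $\om\approx\bw$ be any locally absolutely continuous signal. Put $\bz_1:=(\bx-\hat\bx,\,\om-\hat\bw)$ and $\bz:=(\bz_1,\be)\approx\bar\be$. The control law \eqref{control} reads $\bu=\bF\bz+\bB^\dagger(\dot\bx_r-\bA\bx_r-\Gamma\om)$. Since $\bu\approx\bo$, the plant, the observer and the control law give, in turn,
\begin{equation}\label{three}
\dot\be\approx\bA\be-\Gamma\bw,\qquad
\dot\bz_1\approx\tilde\bA\bz_1+\bE\dot\om-\bL\Pi\bv,\qquad
\bF\bz-\bB^\dagger\Gamma\bw\approx\bo.
\end{equation}
Subtracting $\bB(\bF\bz-\bB^\dagger\Gamma\bw)$ from the right side of the first relation yields
\begin{equation}\label{loop}
\dot\bz\approx\bH\bz+\big(\bE\dot\om-\bL\Pi\bv,\;-\tilde\bB\Gamma\bw\big).
\end{equation}
In case (ii) choose $\om(t):=\bw(t,\bx(t),\bo,\bo)$. This is allowed, because $\|\bw-\om\|\le l_{\partial\bw}^{\bu}\|\bu\|+l_{\partial\bw}^{\bw_0}\|\bw_0\|$. By the chain rule and the first and third relations in \eqref{three},
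\begin{equation}\label{omega}
\dot\om\approx-\Wx\dot\be\approx\Wx(\Gamma\bw-\bA\be)+\Wu(\bF\bz-\bB^\dagger\Gamma\bw).
\end{equation}
Substituting \eqref{omega} into \eqref{loop} gives \eqref{goal}.

\emph{Step 3: the degenerate value $a=0$, in either case.} Now $\bL\Pi\bv\approx\bo$. As $\tilde\bA$ is nonsingular, $\Gamma\ne\bO$, so $l_{\bw}^{\bx}=0$ or $\bw$ does not depend on $\bx$. Either way $\bw\approx\bo$. Relation \eqref{loop} was derived without reference to $a$, and with $\om=\bo$ it becomes $\dot\bz\approx\bH\bz$. Apply Lemma~\ref{lem} with $\bS_t=\bH$ and with $(\lambda_{\min}(\bM)/\|\bN\|,\,0)$ in place of $(a,b)$.
\end{proof}

The constants hidden in $\approx$ involve only the matrices and the bounds in conditions 1)--3). Once these are fixed, Lemma~\ref{lem} shows that $\bar\be$ approaches exponentially a ball whose radius does not depend on the initial state.

Case (ii) applies in particular when \eqref{lmi} has been checked for all admissible arguments of $\bw$, as it would be in a design. In that case the bound on $\dot\bw_0$ is not used. Moreover, $\Wu$ enters \eqref{omega} only as the multiplier of a bounded signal, so case (ii) remains true if $\Wu$ and $l_{\partial\bw}^{\bu}$ are replaced by zero in $\Delta_t$ and $\beta_1$. We make no claim for a trajectory that violates \eqref{erroreq} when \eqref{lmi} is known only at its actual values of $\bu$ and $\bw_0$.

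The original theorem can also be read as a statement about \eqref{erroreq} alone, with the uniform margin that its proof uses. That reading needs only Lemma~\ref{lem} and Step~1.

\begin{cor}\label{cor}
\textup{(The error equation alone)} Let $\bar\be$ be any solution of \eqref{erroreq}, with last block $\be$, with $\bx:=\bx_r-\be$, and with $\bu$ not necessarily given by \eqref{control}. Assume conditions 1)--4), with \eqref{lmi} evaluated along the solution. If $a>0$, or if the left side of \eqref{lmi} is at least $\varepsilon\bI$ for a constant $\varepsilon>0$, then $\bar\be$ is bounded.
\end{cor}

\begin{proof}
Apply Step~1 with $\bz=\bar\be$. Under the second alternative, first increase $a$ by $\varepsilon/(2\|\bN\|)$.
\end{proof}

\section{Examples}

The first example shows the roles of case (ii) and of condition 3). The second shows that the last hypothesis of Corollary~\ref{cor} cannot be dropped.

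\subsection{A first-order uncertain system}

\citet[Section~5.1]{hu2018} consider $\dot x=2x+3u+w$ with $w=0.2x+0.3u+0.1\sin t$, a noisy measurement of $x$, the bound $|u|\le5$, and gains $\bK=-\mu$ and $\bL=(6\mu+2,\,9\mu^2)$. Here $a=0.06$, $b=0$ and $\Delta_t$ is constant. They report that \eqref{lmi} holds for $0.8\le\mu\le4.1$, a computation that we have not repeated. Since $\Wu=0.3$, equation \eqref{erroreq} requires $\dot u=u$, which for a control bounded on $[0,\infty)$ means $u\equiv0$. The example is therefore covered by case (ii), and in general not by case (i).

The bound on $u$ must be met by the law \eqref{control} itself, and cannot be enforced by clipping. Indeed, any input with $|u|\le5$ gives $\dot x\ge2.2x-16.6$, so the solution from $x(0)=8$ diverges.

\subsection{An error equation with a vanishing margin}

Take scalar data $\bA=\bK=-1$ and $\bB=\bC=\Gamma=1$, with $\bL=(1,1)$, $v=x_r=0$ and $t_0=0$. Let $w=g(t)\sin u+w_0$, where $g(t):=(1-e^{-t})/2$. Prescribe $u\equiv0$ and $w_0\equiv-1$, ignoring \eqref{control}. Conditions 1)--3) hold with $a=b=0$. For $\bar\be=(\xi_1,\xi_2,\xi_3)$, equation \eqref{erroreq} is
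\[
\dot\xi_1=-2\xi_1+\xi_2,\qquad \dot\xi_2=-\xi_1+g\xi_2+g,\qquad \dot\xi_3=-\xi_2-\xi_3.
\]
Put $\eta:=2\xi_1-\xi_2$ and $s:=2\xi_1+\xi_3$, and let $\bN$ be the matrix of the form $\xi_1^2+2(\xi_1-\xi_2)^2+s^2$. The quadratic form of the left side of \eqref{lmi} is
\[
2(\eta^2+\eta s+s^2)+e^{-t}\xi_2(\xi_2-\eta)\;\ge\;\tfrac12\eta^2+s^2+\tfrac12e^{-t}\xi_2^2.
\]
This is positive definite for every $t$, and at $t=0$ it is the form of $2\bM$. Hence condition 4) holds. However,
\[
\tfrac{d}{dt}(2\xi_2-\xi_1)=1-e^{-t}(1+\xi_2),
\]
which would tend to $1$ along a bounded solution. Every solution is therefore unbounded. So when $a=0$ and the margin is not uniform, a proof must use more than \eqref{erroreq}, as Step~3 does.

\section{Conclusions}

The boundedness theorem of Hu, Camacho and Xie follows from three linear relations and one quadratic estimate, once bounded signals are discarded at the outset. For closed-loop trajectories no uniform margin is needed. With the Jacobians taken at zero control and zero external disturbance, the same argument covers the actual loop when the mismatch depends on the control.

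The proof also shows that it is the assumed bound on the control that disposes of this dependence. Conditions under which that bound can be deduced, for systems without a normal form, are not addressed here and would be a useful next step.

\end{document}
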